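# A Short Proof of the One-Step Error Bound for Clustered Sequential Backward Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered sequential backward selection (CSBS) designs a sensor array by discarding one sensor at a time. Sharif and Kamalabadi bounded the sum of squared errors after one such step, assuming a trace condition on every sensor. This paper gives a proof of a few lines in the same model, where the prior covariance is positive definite and the sensors contribute additively to the inverse error covariance. The proof picks the smallest of $p$ traces and bounds an eigenvalue by a trace. It uses neither a row selection theorem nor the Sherman–Morrison–Woodbury formula. It also gives a smaller constant than the original theorem, and it needs the trace condition only on average.**

***Index Terms*—Leverage scores, remote imaging, sensor configuration, sequential backward selection, subset selection.**

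## I. Introduction

Tomographic and interferometric imaging systems are commonly described, after discretization, by

$$\mathbf y=\mathbf A\mathbf x+\mathbf w \tag{1}$$

where $\mathbf x\in\mathbb C^n$ is the image and $\mathbf w$ is noise independent of $\mathbf x$. With $p$ candidate sensors taking $d\ge1$ measurements each, $\mathbf A\in\mathbb C^{pd\times n}$ consists of $p$ blocks of $d$ rows. Designing the array amounts to deciding which blocks to keep.

In [1], Sharif and Kamalabadi proposed the CSBS algorithm, which repeatedly deletes the block whose loss costs least. Their main result [1, Theorem 1] bounds the sum of squared errors (SSE) after one deletion. Its proof rests on a theorem of Reeves and Zhe [2] about deleting rows one at a time. Related work on single rows includes [3]–[5] for deterministic selection and [6] for randomized selection with regularization. The closest work is that of Youssef [7], who treats positive semidefinite summands of any rank. His Lemma 3.1 implies the theorem of [1], and it is the shortest earlier route that we know.

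These arguments for blocks estimate the increase in error caused by each deletion and then average over the sensors. Here the sensor is chosen first, by comparing traces. Deleting it leaves a definite fraction of the information in every direction, and the bound follows by inversion.

Section II fixes the model, and Section III recalls the cost functions. Section IV proves the bound and compares the proof with earlier ones. Section V concludes.

## II. Statistical Formulation

We use the setting of [1, Sec. IV-B]. The image and noise covariances $\mathbf\Sigma_{\mathbf x}$ and $\mathbf\Sigma_{\mathbf w}$ are positive definite. Let $\tilde{\mathbf A}_i\in\mathbb C^{d\times n}$ be the $i$th block of the whitened matrix $\tilde{\mathbf A}=\mathbf\Sigma_{\mathbf w}^{-1/2}\mathbf A$, and put $\mathbf B_i=\tilde{\mathbf A}_i^H\tilde{\mathbf A}_i$. The error covariances of the linear minimum mean square error estimate, with all blocks and without block $i$, are

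$$\mathbf\Sigma_{\mathbf e}=\Big(\mathbf\Sigma_{\mathbf x}^{-1}+\sum_{k=1}^p\mathbf B_k\Big)^{-1},\qquad \mathbf\Sigma_{\mathbf e,i}=\big(\mathbf\Sigma_{\mathbf e}^{-1}-\mathbf B_i\big)^{-1}. \tag{2}$$

Both inverses exist because $\mathbf\Sigma_{\mathbf x}^{-1}$ is positive definite and each $\mathbf B_k$ is positive semidefinite.

As in [1], removing sensor $i$ means deleting $\tilde{\mathbf A}_i$. This is the same as discarding its raw measurements when the noise is uncorrelated between sensors. The Appendix shows that the original theorem itself depends on this convention.

Define

$$t_i=\operatorname{tr}\{\mathbf B_i\mathbf\Sigma_{\mathbf e}\},\qquad r=n-\operatorname{tr}\{\mathbf\Sigma_{\mathbf x}^{-1}\mathbf\Sigma_{\mathbf e}\}. \tag{3}$$

In the language of regression, $t_i$ is the regularized leverage score of block $i$, and $r$ is the statistical dimension (cf. [6]). The hypothesis of [1, Theorem 1] is

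$$t_i<1\quad\text{for }1\le i\le p. \tag{C.1}$$

For Hermitian matrices, $\mathbf P\preceq\mathbf Q$ means that $\mathbf Q-\mathbf P$ is positive semidefinite.

## III. Optimality Criteria

Three of the criteria of [1] appear below. The main theorem concerns the first. For a configuration with error covariance $\mathbf\Sigma$, the costs are as follows.

1) *SSE*: $\operatorname{tr}\{\mathbf\Sigma\}$.

2) *Weighted SSE*: $\sum_{k=1}^nW_k(\mathbf\Sigma)_{kk}$, with fixed weights $W_k\ge0$.

3) *Mutual information*: $\det\mathbf\Sigma$.

## IV. CSBS Algorithm

One step of CSBS removes a sensor $i$ for which the cost of $\mathbf\Sigma_{\mathbf e,i}$ is least [1, eq. (23)]. With the SSE criterion, the error after this step is therefore

$$\mathrm{SSE}^*=\min_{1\le i\le p}\operatorname{tr}\{\mathbf\Sigma_{\mathbf e,i}\}. \tag{4}$$

### A. Upper Bounds on Performance

*Theorem 1 (One-Step Bound for CSBS):* In the setting of Section II, (C.1) implies $r<p$. Whenever $r<p$,

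$$\mathrm{SSE}^*\le\frac{p}{p-r}\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}\}\le\frac{(d+1)p-n+\operatorname{tr}\{\mathbf\Sigma_{\mathbf x}^{-1}\mathbf\Sigma_{\mathbf e}\}}{p-n+\operatorname{tr}\{\mathbf\Sigma_{\mathbf x}^{-1}\mathbf\Sigma_{\mathbf e}\}}\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}\}. \tag{5}$$

*Proof:* By (2) and (3),

$$\sum_{i=1}^pt_i=\operatorname{tr}\{(\mathbf\Sigma_{\mathbf e}^{-1}-\mathbf\Sigma_{\mathbf x}^{-1})\mathbf\Sigma_{\mathbf e}\}=r. \tag{6}$$

Hence (C.1) implies $r<p$.

Now assume $r<p$. By (6), some sensor $j$ has $t_j\le r/p$. The matrix $\mathbf C=\mathbf\Sigma_{\mathbf e}^{1/2}\mathbf B_j\mathbf\Sigma_{\mathbf e}^{1/2}$ is positive semidefinite with trace $t_j$, so each of its eigenvalues is at most $r/p<1$. Since $\mathbf\Sigma_{\mathbf e}^{-1}-\mathbf B_j=\mathbf\Sigma_{\mathbf e}^{-1/2}(\mathbf I-\mathbf C)\mathbf\Sigma_{\mathbf e}^{-1/2}$, it follows that

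$$\mathbf\Sigma_{\mathbf e,j}=\mathbf\Sigma_{\mathbf e}^{1/2}(\mathbf I-\mathbf C)^{-1}\mathbf\Sigma_{\mathbf e}^{1/2}\preceq\frac{p}{p-r}\,\mathbf\Sigma_{\mathbf e}. \tag{7}$$

Taking traces and using (4) gives the first inequality in (5). The second holds because the denominators are equal and the numerator on the right is $p+(dp-r)>p$. ∎

The rightmost member of (5) is exactly the bound [1, eq. (30)], so this proves the original theorem in full. The middle member is smaller by a factor of $d+1-r/p$, which exceeds $d$. By (6), the hypothesis $r<p$ asks only that the average of the $t_i$ be less than one. It holds automatically when $p\ge n$, because $r<n$.

The first inequality in (5) can be an equality. Take $n=1$, $\mathbf\Sigma_{\mathbf x}=1$, and $\mathbf B_i=b>0$ for all $i$. Then $r=pb/(1+pb)$, and any deletion multiplies the error by $(1+pb)/(1+(p-1)b)=p/(p-r)$.

The choice of $j$ made no reference to the cost function, so the same sensor serves for the other two criteria.

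*Corollary 1:* If $r<p$, one step of CSBS with any of the three criteria of Section III multiplies the corresponding cost by at most $p/(p-r)$.

*Proof:* It suffices to bound the cost of removing $j$. Comparing diagonal entries in (7) settles the first two criteria. For the third, let $\mu_1,\dots,\mu_n\in[0,1)$ be the eigenvalues of $\mathbf C$. The equality in (7) gives

$$\frac{\det\mathbf\Sigma_{\mathbf e}}{\det\mathbf\Sigma_{\mathbf e,j}}=\prod_{k=1}^n(1-\mu_k)\ge1-\sum_{k=1}^n\mu_k\ge1-\frac rp.$$

∎

### B. Connections to Earlier Proofs

*1) The Original Proof:* In [1], the theorem of [2] is quoted and applied to each sensor, whose $d$ rows are deleted one at a time. This bounds the growth of the SSE by the factor $(d+1-t_i)/(1-t_i)$. The $p$ estimates are then combined by contradiction, with a separate lemma to control the sign of a denominator. The identity (6) already occurs there, in [1, eqs. (34), (35)]. The proof above keeps that identity and replaces the rest, including the appeal to [2], by (7). Treating the block as a whole is also what removes $d$ from the constant.

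*2) Youssef's Proof:* In our notation, and for $r<p$, [7, Lemma 3.1] gives

$$\mathrm{SSE}^*\le\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}\}+\alpha,\qquad \alpha=\frac{\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}\}-\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}^2\mathbf\Sigma_{\mathbf x}^{-1}\}}{p-r}. \tag{8}$$

His argument is written for real matrices and carries over to complex ones. It has five parts:

- (a) Sum the traces $t_i$.
- (b) Sum a second family of traces, $\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}^2\mathbf B_i\}$.
- (c) Tune $\alpha$ so that some $j$ satisfies $\operatorname{tr}\{\mathbf\Sigma_{\mathbf e}^2\mathbf B_j\}\le\alpha(1-t_j)$.
- (d) Expand $\mathbf\Sigma_{\mathbf e,j}$ by the Sherman–Morrison–Woodbury formula.
- (e) Control the inverse inside that expansion by bounding an eigenvalue by a trace.

The proof of Theorem 1 needs only (a) and the estimate used in (e). The second family of traces, the tuned parameter, and the Woodbury expansion are all absent.

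Youssef's additional steps give a sharper SSE estimate: (8) is never larger than the middle member of (5), and we claim no improvement on it. On the other hand, (7) is a matrix inequality. One deletion keeps the error variance of every pixel, and of every linear combination of pixels, within the same factor.

*3) Origin of the Tools:* The individual tools are standard. Normalizing positive semidefinite summands by the inverse square root of their sum is routine in spectral sparsification [8], [9]. For single rows, deleting the row of least leverage is the same as keeping the determinant of the Gram matrix as large as possible, and determinant-based selection is studied in [3]–[6]. The contribution here is the observation that deleting the block of least leverage already proves the theorem of [1].

## V. Summary and Conclusion

The one-step SSE bound for CSBS follows from a trace identity and the fact that no eigenvalue of a positive semidefinite matrix exceeds its trace. In the model of [1], condition (C.1) can be relaxed to $r<p$, and the growth factor can be reduced to $p/(p-r)$. Under the same condition, this factor also applies to the weighted SSE and determinant costs.

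## Appendix: Noise Correlated Between Sensors

Suppose that the noise is correlated between sensors and that removal is taken to mean discarding raw measurements. Then the second formula in (2) need not describe the remaining error, and the bound of [1] can fail. Let $n=d=1$, $p=2$, and

$$\mathbf\Sigma_{\mathbf x}=1,\qquad \mathbf A=\begin{bmatrix}1\\-1\end{bmatrix},\qquad \mathbf\Sigma_{\mathbf w}=\begin{bmatrix}1&3/4\\3/4&1\end{bmatrix}.$$

Since $\mathbf\Sigma_{\mathbf w}\mathbf A=\mathbf A/4$, we have $\tilde{\mathbf A}=2\mathbf A$. Thus $\mathbf\Sigma_{\mathbf e}=1/9$ and $t_1=t_2=4/9$, so (C.1) holds. The rightmost member of (5) equals $14/45$, whereas either raw measurement alone leaves an error of $1/2$.

## References

[1] B. Sharif and F. Kamalabadi, "Optimal sensor array configuration in remote image formation," *IEEE Trans. Image Process.*, 2008, doi: 10.1109/TIP.2007.914225.

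[2] S. J. Reeves and Z. Zhe, "Sequential algorithms for observation selection," *IEEE Trans. Signal Process.*, vol. 47, no. 1, pp. 123–132, Jan. 1999.

[3] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, no. 2–3, pp. 349–359, 2007.

[4] F. R. de Hoog and R. M. M. Mattheij, "A note on subset selection for matrices," Technische Universiteit Eindhoven, CASA Report 0829, 2008.

[5] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 4, pp. 1464–1499, 2013.

[6] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," arXiv:1806.01969, 2018.

[7] P. Youssef, "Extracting a basis with fixed block inside a matrix," arXiv:1401.6434, 2014.

[8] J. D. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," in *Proc. ACM Symp. Theory of Computing*, 2009, pp. 255–262.

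[9] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," arXiv:1107.0088, 2011.
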